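\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\DeclareMathOperator*{\argmax}{arg\,max}
\def\O{\mathcal{O}}
\def\K{\mathcal{K}}
\def\F{\mathcal{F}}
\def\C{\mathcal{C}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}
\def\OPT{\mathrm{OPT}}

\title{A Tight Quasi-Polynomial Barrier for Monotone\\ Strongly DR-Submodular Maximization in the $\ell_1$ Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sadeghi and Fazel approximate the maximum of a monotone, $L$-smooth, $\mu$-strongly DR-submodular function of curvature $c$ within $1-\frac{c}{e}$ using $\lceil\kappa\rceil$ projections, where $\kappa=L/\mu$. They propose to extend the theory to the $\ell_1$ norm, in which every entry of the Hessian lies in $[-L,-\mu]$. We determine how far their ratio can be improved for this class, and at what cost. Suppose that the assumptions hold on the non-negative $\ell_1$ ball of twice the radius of the feasible set. Then $3\lceil\kappa\rceil$ iterations give the ratio $1-\frac{c}{e}+\Omega(c/\sqrt{\kappa})$, whereas exceeding $1-\frac{c}{e}+\O(c/\sqrt{\kappa})$ requires $n^{\Omega(\log n)}$ projections in dimension $n$. This lower bound is unconditional and holds even when the objective is known. It is also tight: $n^{\O(\log n)}$ concave maximizations over the feasible set give every fixed ratio below $1$. If the assumptions hold only on the smallest such ball containing the feasible set, the complexity jumps from dimension-free to $n^{\Theta(\log n)}$ exactly at the ratio $\frac{2-c}{2-c/\kappa}$. Under the Exponential Time Hypothesis, the same thresholds hold for the running time on explicit polynomials over scaled partition matroid polytopes. The main construction turns the independence polynomial of an arbitrary graph into a monotone DR-submodular function with bounded Hessian entries.
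\end{abstract}

\section{Introduction}\label{sec:intro}
A twice differentiable function on a convex subset of $\R_+^n$ is DR-submodular if its Hessian has no positive entry. This is the continuous form of diminishing returns. Although such functions need not be concave, the monotone ones can be maximized over a convex set within $1-\frac1e$ by a Frank-Wolfe method \citep{bian}, and within $\frac12$ by projected gradient ascent \citep{hassani}. For curvature $c$ the optimal ratio is $1-\frac ce$. Improving it by a constant takes exponentially many queries to the objective, both for set functions \citep{nw,vondrak,svw} and for continuous functions \citep{pa}.

\citet{sf} study \emph{strongly} DR-submodular functions, whose Hessian has diagonal entries at most $-\mu$. For $L$-smooth functions of this kind, their SDRFW algorithm reaches $1-\frac ce$ after $\lceil L/\mu\rceil$ projections. They observe that the Euclidean smoothness constant can grow with the dimension, and they close by proposing an $\ell_1$ version of the class in which \emph{all} Hessian entries are at most $-\mu$. Together with $\ell_1$-smoothness, this reads
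\begin{equation}\label{eq:hess}
-L\leq \nabla^2_{ij}f(x)\leq-\mu\qquad\forall i,j\in[n].
\end{equation}
For example, the quadratics in their first experiment satisfy \eqref{eq:hess} with $L/\mu=2$. \citet{srf} allow general norms in the online setting and obtain the ratio $1-\frac1e$.

We ask how far the ratio $1-\frac ce$ can be improved under \eqref{eq:hess}. When \eqref{eq:hess} holds on an $\ell_1$ ball, the usual technique of hiding the optimum inside the objective cannot give a superpolynomial lower bound. Indeed, for fixed $L/\mu$, polynomially many values determine $f$ everywhere to any fixed accuracy. We show that a barrier near $1-\frac ce$ exists nevertheless. It comes from the difficulty of finding a clique inside a convex set, and its size is $n^{\Theta(\log n)}$.

Quasi-polynomial complexity is familiar from \emph{additive} approximation of Nash equilibria, free games and densest subgraphs \citep{lmm,aim,barman,bkrw}, and we borrow sampling and birthday arguments from that literature. Those results do not locate a multiplicative threshold for monotone DR-submodular functions. To do so, we need an objective that has diminishing returns for \emph{every} graph, equals about $1$ on cliques, and is at most about $1-\frac1e$ on sparse subgraphs. We obtain it from the polynomial that \citet{shearer} used to find the optimal form of the Lov\'asz local lemma.

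\subsection{Contributions}
Scale the feasible set $\K$ to have $\ell_1$ radius $1$, let $\kappa=L/\mu$, and suppose that the assumptions on $f$ hold on the non-negative $\ell_1$ ball of radius $\rho$. The analysis of SDRFW uses points of $\K+\K$, which corresponds to $\rho=2$. Table~\ref{tab} summarizes the results.\\
$\bullet$ In Section~\ref{sec:lower}, we prove that every fixed ratio above
\begin{equation}\label{eq:beta}
\beta(\kappa,c,\rho)=\min\Big\{\frac{2\rho-c}{2\rho-c/\kappa},\;1-\frac ce+3c\sqrt{\frac{\rho}{\kappa}}\Big\}
\end{equation}
requires $n^{\Omega(\log n)}$ projections, or other concave maximizations over $\K$. For explicit instances we prove a corresponding time bound under the Exponential Time Hypothesis (ETH).\\
$\bullet$ In Section~\ref{sec:fw}, we give two Frank-Wolfe methods whose iteration counts do not depend on $n$. They show that \eqref{eq:beta} is the exact threshold for $\rho=1$, and that its excess over $1-\frac ce$ has the correct order for every fixed $\rho\geq2$.\\
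$\bullet$ In Section~\ref{sec:scheme}, we reach every fixed ratio $1-\epsilon$ with $n^{\O(\log n)}$ concave maximizations. The algorithm queries the objective $n^{\O(\kappa/\epsilon)}$ times, and we show that this exponent also has the optimal order.\\
The two key lemmas are proved where they are stated. The longer calculations are in the Appendix.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
 & Dimension-free complexity & Complexity $n^{\Theta(\log n)}$\\
\midrule
$\rho=1$ & $\alpha<\frac{2-c}{2-c/\kappa}$ & $\frac{2-c}{2-c/\kappa}<\alpha<1$\\[6pt]
$\rho\geq2$ & $\alpha\leq1-\frac ce+\frac{c}{100\sqrt\kappa}$ & $\beta(\kappa,c,\rho)<\alpha<1$\\
\bottomrule
\end{tabular}
\caption{Oracle complexity of the ratio $\alpha$, for fixed $\kappa>1$ and $c\in(0,1]$.}\label{tab}
\end{table}

\section{Preliminaries}\label{sec:prelim}
\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, $e_i$ for the $i$-th unit vector and $\one$ for the all-ones vector. The order $\preceq$ and the maximum $\vee$ are coordinate-wise. For $S\subseteq[n]$, the vector $x_S$ agrees with $x$ on $S$ and is zero elsewhere. Let $\Delta_\rho=\{x\in\R_+^n:\|x\|_1\leq\rho\}$. The feasible set $\K\subseteq\Delta_1$ is compact and convex, with $\max_{x\in\K}\|x\|_1=1$. We fix a maximizer $x^*$ of $f$ over $\K$ and put $\OPT=f(x^*)$.

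\noindent\textbf{Strong DR-submodularity in the $\ell_1$ norm.} We work with the following class.
\begin{defn}\label{def:class}
Let $\kappa>1$, $c\in(0,1]$ and $\rho\geq1$. The class $\F(\kappa,c,\rho)$ consists of the $C^2$ functions $f:\Delta_\rho\to\R$ with $f(0)=0$ such that, for some $\mu>0$ and $L=\kappa\mu$, every $x\in\Delta_\rho$ satisfies \eqref{eq:hess} and
\[
\nabla f(x)\succeq(1-c)\nabla f(0)\succeq0.
\]
\end{defn}
The last condition says that $f$ is monotone and has curvature at most $c$. Rescaling the variables changes neither $\kappa$ nor $c$, so our normalization of $\K$ loses no generality.
\begin{lemma}\label{lem:taylor}
Let $h$ be $C^2$ on $\Delta_\rho$ with Hessian entries in $[-L,-\mu]$, where $\mu\geq0$, and let $x,x+v\in\Delta_\rho$. Then
\begin{align}
\mu\|v\|_1\one\preceq\nabla h(x)-\nabla h(x+v)&\preceq L\|v\|_1\one&&\text{if }v\succeq0,\label{eq:grad}\\
\tfrac\mu2\|v\|_1^2\leq h(x)+\langle\nabla h(x),v\rangle-h(x+v)&\leq\tfrac L2\|v\|_1^2&&\text{if }v\succeq0\text{ or }v\preceq0.\label{eq:val}
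\end{align}
Moreover, every $f\in\F(\kappa,c,\rho)$ satisfies $L\leq2\kappa\,\OPT$.
\end{lemma}

\noindent\textbf{Oracle model.} An algorithm knows $\mu$, $\kappa$, $c$ and $\rho$. An \emph{objective query} at $x\in\Delta_\rho$ returns $f(x)$ and $\nabla f(x)$. A \emph{set query} specifies a concave function $\varphi:\R^n\to\R$ and returns a maximizer of $\varphi$ over $\K$. Thus a linear maximization, a Euclidean projection or a step of SDRFW costs one set query, and a projection also answers a membership or separation query. An algorithm \emph{achieves the ratio $\alpha$} if, for every instance and every valid oracle, it outputs a point $x\in\K$ with $f(x)\geq\alpha\,\OPT$ with probability at least $\frac12$. Our algorithms are deterministic.

\noindent\textbf{Bernstein polynomials.} Let $k\geq2$ and $x\in\Delta_\rho$. Let $X_1,\dots,X_k$ be independent random vectors, each equal to $\frac\rho ke_i$ with probability $x_i/\rho$ for $i\in[n]$, and to $0$ otherwise. Put $Y_j=X_1+\dots+X_j$ and
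\[
B_kh(x)=\E\,h(Y_k),\qquad D_ih(z)=\frac k\rho\Big(h\big(z+\frac\rho ke_i\big)-h(z)\Big).
\]
The function $B_kh$ is a polynomial of degree at most $k$, determined by at most $(n+1)^k$ values of $h$. The operator $B_k$ fixes linear functions, and $B_kh(0)=h(0)$. Bernstein approximation was applied to optimization over the simplex by \citet{dk}. We need the following form of it.
\begin{lemma}\label{lem:bern}
Let $h$ be $C^2$ on $\Delta_\rho$ with Hessian entries in $[-M,0]$. Then, on $\Delta_\rho$, the Hessian entries of $B_kh$ lie in $[-M,0]$, and
\[
\nabla_iB_kh(x)=\E\,D_ih(Y_{k-1}),\qquad|B_kh(x)-h(x)|\leq\frac{M\rho^2}{2k}.
\]
\end{lemma}

\section{The quasi-polynomial lower bound}\label{sec:lower}
Let $G$ be a graph on $[n]$ with adjacency matrix $A$, and let $q_G(x)=x^T(A+I)x$ be the quadratic form of \citet{ms}. Call $x$ a \emph{clique vector} if it is a probability vector supported on a clique. In that case $q_G(x)=1$. We want objectives that are large on clique vectors and small wherever $q_G$ is small. Consider the independence polynomial at negative arguments,
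\[
Z(x)=\sum_{S\text{ independent in }G}\ \prod_{i\in S}(-x_i).
\]
It equals $1-\|x\|_1$ on a clique and is close to $e^{-\|x\|_1}$ when $q_G(x)$ is small. Its derivatives have no fixed sign in general. They do have fixed signs in the region where $Z$ is positive on all induced subgraphs, a standard fact in the theory of the local lemma \citep{shearer,ss}. Our key lemma flattens the function just before the boundary of this region, which makes it DR-submodular on the whole orthant.

\begin{lemma}\label{lem:shearer}
For every graph $G$ and every $\delta\in(0,\frac13]$, there is a $C^2$ function $h:\R_+^n\to\R$ with $h(0)=0$ such that:\\
(i) $0\leq\nabla_ih\leq1$ and $-(1+\frac1\delta)\leq\nabla^2_{ij}h\leq0$ everywhere, for all $i,j\in[n]$;\\
(ii) $h(x)=1-2\delta$ for every clique vector $x$;\\
(iii) $h(x)\leq1-\frac1e+2q_G(x)$ for every $x\in\Delta_1$.
\end{lemma}
\begin{proof}
Let $N[i]$ consist of $i$ and its neighbors. Separating the independent sets that contain $i$, and then those that contain $j$, gives
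\begin{equation}\label{eq:Z}
\nabla_iZ(x)=-Z(x_{[n]\setminus N[i]}),\qquad
\nabla^2_{ij}Z(x)=\begin{cases}Z(x_{[n]\setminus(N[i]\cup N[j])})&j\notin N[i],\\0&j\in N[i].\end{cases}
\end{equation}
Define the continuous function $p(x)=\min_{S\subseteq[n]}Z(x_S)$. Suppose that $p(x)>0$. For $i\notin S$ we have
\[
Z(x_{S\cup\{i\}})-Z(x_S)=-x_iZ(x_{S\setminus N[i]})\leq0.
\]
Hence $0<Z(x)\leq Z(x_S)\leq Z(0)=1$ for all $S$. By \eqref{eq:Z}, on the set $\{p>0\}$ we therefore have
\begin{equation}\label{eq:signs}
p=Z,\qquad-1\leq\nabla_iZ\leq0,\qquad0\leq\nabla^2_{ij}Z\leq1.
\end{equation}

Let $\psi:\R\to\R$ be the $C^2$ function that vanishes on $(-\infty,\delta]$ and has $\psi''(z)=\delta^{-2}\max\{\delta-|z-2\delta|,0\}$. Then $0\leq\psi'\leq1$ and $0\leq\psi''\leq\frac1\delta$. Also $\psi(z)\geq z-2\delta$, with equality for $z\geq3\delta$. Set
\[
h(x)=1-2\delta-\psi(p(x)).
\]
Since $p(0)=1$, we have $h(0)=0$. The relatively open sets $\{p<\delta\}$ and $\{p>0\}$ cover $\R_+^n$. On the first, $h$ is constant. On the second, $h=1-2\delta-\psi(Z)$, so that
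\[
\nabla_ih=-\psi'(Z)\nabla_iZ,\qquad\nabla^2_{ij}h=-\psi''(Z)\nabla_iZ\,\nabla_jZ-\psi'(Z)\nabla^2_{ij}Z.
\]
Thus $h$ is $C^2$, and (i) follows from \eqref{eq:signs}. A clique vector has $p(x)\leq Z(x)=0$, which gives (ii).

For (iii), let $y\in\Delta_1$ and $j\geq2$. Expand $\|y\|_1^j$ as a sum over ordered $j$-tuples of vertices. The tuples with two equal or adjacent entries contribute at most $\binom j2q_G(y)$. The other tuples list each independent set of size $j$ exactly $j!$ times. Comparing $Z$ with the exponential series term by term, we get
\[
\big|Z(y)-e^{-\|y\|_1}\big|\leq\sum_{j\geq2}\frac1{j!}\binom j2q_G(y)=\frac e2\,q_G(y).
\]
Taking $y=x_S$ and using $q_G(x_S)\leq q_G(x)$ gives $p(x)\geq\frac1e-2q_G(x)$. Finally, $h\leq1-p$.
\end{proof}

Adding a concave function of $\|x\|_1$ makes $h$ strongly DR-submodular with the desired curvature, and Lemma~\ref{lem:bern} turns it into a polynomial. This leads to the second term of \eqref{eq:beta}. The first term comes from $q_G$ itself.

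\begin{lemma}\label{lem:gap}
Fix $\kappa,c,\rho$ and $\alpha\in(\beta(\kappa,c,\rho),1)$. There are constants $\xi>0$, $k\in\mathbb N$, $V_1>0$ and $V_0<\alpha V_1$ with the following property. For every graph $G$ there is a polynomial $f_G\in\F(\kappa,c,\rho)$ of degree at most $k$ such that
\[
f_G(x)\geq V_1\ \text{ for every clique vector }x,\qquad f_G(x)\leq V_0\ \text{ for every }x\in\Delta_1\text{ with }q_G(x)\leq\xi.
\]
If $\kappa,c,\rho$ are rational, the coefficients of $f_G$ are rational and computable from $G$ in polynomial time.
\end{lemma}

It remains to hide a clique vector in the feasible set. We use a graph with $n^{\Omega(\log n)}$ cliques, any two of which have few edges between them. It is built from the row-and-column protocol for testing equality \citep{ambainis,bk}. The feasible set contains all sufficiently spread-out mixtures of these cliques, and it also contains one of the cliques itself. Each set query can test only a constant number of candidates.

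\begin{theorem}\label{thm:lower}
Fix $\kappa>1$, $c\in(0,1]$, $\rho\geq1$ and $\alpha\in(\beta(\kappa,c,\rho),1)$. Every randomized algorithm that achieves the ratio $\alpha$ on $\F(\kappa,c,\rho)$ makes $n^{\Omega(\log n)}$ set queries in the worst case. This holds even if $f$ is a known polynomial of bounded degree and $\K$ is a down-closed polytope.
\end{theorem}

In comparison, the lower bounds of \citet{vondrak}, \citet{svw} and \citet{pa} use a known constraint and an unknown objective, and they are exponential. Theorem~\ref{thm:scheme} below rules out an exponential bound for our class. Note that $\beta(\kappa,c,\rho)<1$ for all $\kappa>1$ and $c>0$, so Theorem~\ref{thm:lower} excludes a polynomial approximation scheme however well conditioned the objective is.

Theorem~\ref{thm:lower} also shows that the guarantee of SDRFW needs assumptions outside $\K$. Take $\rho=c=1$ and $\kappa=3$, so that $\beta=\frac35<1-\frac1e$. The hard objective is then a quadratic that is monotone on $\K$. In the Euclidean norm it is $1$-strongly DR-submodular and $3n$-smooth, so SDRFW can be run with $\O(n)$ set queries. Hence the hypotheses of \citet[Theorem 1]{sf}, which are stated on $\K$, have to be read as holding on a larger set. Their proof uses them on $\K+\K$.

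\subsection{Explicit instances}
The same objectives give hardness when the feasible set is simple and fully known. By a \emph{scaled partition matroid polytope} we mean a set $\{x\succeq0:\sum_{i\in P_j}x_i\leq\frac1d~\forall j\in[d]\}$, where $P_1,\dots,P_d$ is a partition of $[n]$ into non-empty parts.
\begin{theorem}\label{thm:eth}
Fix rational $\kappa,c,\rho$ and a ratio $\alpha$ as in Theorem~\ref{thm:lower}, and fix $\zeta\in(0,1)$. Under ETH, no deterministic algorithm with running time $n^{\O((\log n)^{1-\zeta})}$ achieves the ratio $\alpha$ for explicitly given bounded-degree polynomials in $\F(\kappa,c,\rho)$ over scaled partition matroid polytopes.
\end{theorem}

\section{Frank-Wolfe algorithms below the threshold}\label{sec:fw}
We first treat $\rho=1$. Put
\[
\alpha_1=\frac{2-c}{2-c/\kappa},\qquad\theta=\frac{1-1/\kappa}{2-c}\in[0,1].
\]
Following the non-oblivious approach of \citet{fw} and \citet{zhang}, we average gradients along the segment from the origin. \citet{pa} add a multiple of $\nabla f(0)$ to such an average to exploit curvature. Our weights also use both sides of \eqref{eq:hess}, and the proof never leaves $\Delta_1$.

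\begin{lemma}\label{lem:lin}
Let $f\in\F(\kappa,c,1)$ and $\Gamma(x)=\theta\int_0^1\nabla f(tx)\,dt+(1-\theta)\nabla f(0)-\mu\|x\|_1\one$. For all $x,y\in\Delta_1$,
\[
f(y)-\frac1{\alpha_1}f(x)\leq\langle\Gamma(x),y-x\rangle.
\]
\end{lemma}
\begin{proof}
Write $a=\nabla f(0)$ and $\bar a=\int_0^1\nabla f(tx)\,dt$, so that $\langle\bar a,x\rangle=f(x)$. For $z_t=tx+(1-t)y$, curvature and \eqref{eq:grad} give
\[
(1-c)a\preceq\nabla f(z_t)\preceq\nabla f(tx)-\mu(1-t)\|y\|_1\one.
\]
In the identity $f(y)-f(x)=\int_0^1\langle\nabla f(z_t),y-x\rangle\,dt$, use the upper bound against $y$ and the lower bound against $x$. This yields the first inequality below, and the second is \eqref{eq:val} at the origin:
\begin{align*}
f(y)&\leq2f(x)-(1-c)\langle a,x\rangle-\tfrac\mu2\|y\|_1^2+\langle\bar a,y-x\rangle,\\
f(y)&\leq\langle a,x\rangle-\tfrac\mu2\|y\|_1^2+\langle a,y-x\rangle.
\end{align*}
Average them with weights $\theta$ and $1-\theta$. The coefficient of $\langle a,x\rangle$ becomes $1-\theta(2-c)=\frac1\kappa$. Since $\langle a,x\rangle\leq f(x)+\frac L2\|x\|_1^2$ by \eqref{eq:val}, we obtain
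\[
f(y)\leq\Big(2\theta+\frac1\kappa\Big)f(x)+\frac\mu2\big(\|x\|_1^2-\|y\|_1^2\big)+\langle\theta\bar a+(1-\theta)a,y-x\rangle.
\]
The claim follows from $2\theta+\frac1\kappa=\frac1{\alpha_1}$ and $\|x\|_1^2-\|y\|_1^2\leq-2\|x\|_1\langle\one,y-x\rangle$.
\end{proof}

Algorithm~\ref{alg:one} finds an approximately stationary point of a potential whose gradient is a Riemann sum for $\Gamma$.

\begin{algorithm}[h]
\caption{Non-oblivious Frank-Wolfe}\label{alg:one}
\begin{algorithmic}
\STATE \textbf{Input}: $\K$, $f\in\F(\kappa,c,1)$, $\epsilon\in(0,1)$.
\STATE Let $N=\lceil7\kappa/\epsilon\rceil$ and $P(x)=\theta\sum_{j=1}^N\frac1jf(\frac jNx)+(1-\theta)\langle\nabla f(0),x\rangle-\frac\mu2(\one^Tx)^2$.
\STATE Choose $x_0\in\argmax_{x\in\K}\langle\nabla f(0),x\rangle$.
\FOR{$k=0$ {\bfseries to} $N^2-1$}
\STATE Choose $v_k\in\argmax_{v\in\K}\langle\nabla P(x_k),v\rangle$ and let $x_{k+1}=x_k+\frac1N(v_k-x_k)$.
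\ENDFOR
\STATE \textbf{Output}: the point $x_k$, $k<N^2$, with the smallest gap $\langle\nabla P(x_k),v_k-x_k\rangle$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:one}
For $f\in\F(\kappa,c,1)$, Algorithm~\ref{alg:one} achieves the ratio $(1-\epsilon)\alpha_1$ with $\O(\kappa^2/\epsilon^2)$ linear maximizations and $\O(\kappa^3/\epsilon^3)$ objective queries.
\end{theorem}
Since $\alpha_1$ is the first term of \eqref{eq:beta} at $\rho=1$, Theorems~\ref{thm:lower} and~\ref{thm:one} identify the threshold exactly for every $\kappa$ and $c$.

\subsection{Reweighted SDRFW}
For $\rho\geq2$ we modify SDRFW, which combines the distorted objective of \citet{feldman} with a regularized step. Its analysis compares each iterate with $x^*$. We compare with $u_kx^*$ instead, where $u_k$ is slightly below $1$ at first and slightly above $1$ later. The first-order effects of these changes offset each other. Strong DR-submodularity pays for the second-order effect as long as $|u_k-1|$ is a small multiple of $1/\sqrt\kappa$.

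\begin{algorithm}[h]
\caption{Reweighted SDRFW}\label{alg:two}
\begin{algorithmic}
\STATE \textbf{Input}: $\K$, $f\in\F(\kappa,c,\rho)$ with $\rho\geq2$.
\STATE Let $\ell=(1-c)\nabla f(0)$, $g=f-\langle\ell,\cdot\rangle$, $N=\lceil\kappa\rceil$, $K=3N$, $\eta=\frac1{3\sqrt\kappa}$ and $x_0=0$.
\STATE Let $u_k=1-\eta$ for $0\leq k<N$, $u_k=1+\frac34\eta$ for $N\leq k<2N$, and $u_k=1$ for $2N\leq k<K$.
\STATE Let $\tau=1/\sum_{k<K}u_k$ and $w_k=(1-\tau)^{K-k}$ for $0\leq k\leq K$.
\FOR{$k=0$ {\bfseries to} $K-1$}
\STATE Choose $v_k\in\argmax_{v\in\K}\ \langle w_{k+1}\nabla g(x_k)+\ell,v\rangle-\frac12L\tau u_kw_{k+1}(\one^Tv)^2$.
\STATE Let $x_{k+1}=x_k+\tau u_kv_k$.
\ENDFOR
\STATE \textbf{Output}: $x_K$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:two}
For $f\in\F(\kappa,c,\rho)$ with $\rho\geq2$, Algorithm~\ref{alg:two} achieves the ratio $1-\frac ce+\frac c{100\sqrt\kappa}$ in $3\lceil\kappa\rceil$ iterations.
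\end{theorem}
Thus tripling the iteration count of SDRFW gains $\Omega(c/\sqrt\kappa)$ over $1-\frac ce$. For fixed $\rho$, Theorem~\ref{thm:lower} shows that $n^{o(\log n)}$ further iterations can increase this gain by at most a constant factor.

\section{A quasi-polynomial approximation scheme}\label{sec:scheme}
We now match Theorem~\ref{thm:lower}. Algorithm~\ref{alg:three} replaces $f$ by a Bernstein polynomial, enumerates empirical versions of $x^*$, and turns each one into a feasible point with one set query. The enumeration is the exhaustive sampling method of \citet{akk} and \citet{lmm}. See \citet{barman} and \citet{dfms} for its use with quadratics and other polynomials. In this section $B_k$ and $D_i$ are taken with $\rho=1$.

\begin{algorithm}[h]
\caption{Sampling scheme}\label{alg:three}
\begin{algorithmic}
\STATE \textbf{Input}: $\K$, $f\in\F(\kappa,c,\rho)$, $\epsilon\in(0,1)$.
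\STATE Let $k=\lceil6\kappa/\epsilon\rceil$, $m=\lceil k^3\ln(n+1)\rceil$, $a=\nabla f(0)$ and $h=f-\langle a,\cdot\rangle$.
\STATE Query $f$ on $\Delta_1\cap\frac1k\mathbb Z^n$. For each $z$ in this grid with $\|z\|_1<1$, let $r_z=(D_ih(z))_{i\in[n]}$.
\FOR{each $y\in\Delta_1\cap\frac1m\mathbb Z^n$}
\STATE Choose $x_y\in\argmax_{x\in\K}\ \langle a,x\rangle-\max_z|\langle r_z,x-y\rangle|$.
\ENDFOR
\STATE \textbf{Output}: the point $x_y$ with the largest value of $B_kf$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:scheme}
For $f\in\F(\kappa,c,\rho)$, Algorithm~\ref{alg:three} achieves the ratio $1-\epsilon$ with $n^{\O((\kappa/\epsilon)^3\log n)}$ set queries and at most $(n+1)^{\lceil6\kappa/\epsilon\rceil}$ objective queries.
\end{theorem}
For an explicit polytope each set query is a linear program. The instances of Theorem~\ref{thm:eth} can therefore be approximated within any fixed ratio below $1$ in time $n^{\O(\log n)}$. The proof uses monotonicity only on $\K$. It does need \eqref{eq:hess} on all of $\Delta_1$, because grid points may be infeasible. For quadratics the Hessian is constant, so this is no additional restriction.

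The exponent in the number of objective queries is optimal up to a constant factor, even on the simplex. The proof is a hidden-set argument in the style of \citet{nw}.
\begin{theorem}\label{thm:value}
Let $\kappa\geq3$, $0<\epsilon\leq\frac1{300}$, $k=\lfloor\frac{\kappa-2}{120\epsilon}\rfloor$ and $n\geq16k$. Every randomized algorithm that achieves the ratio $1-\epsilon$ on $\F(\kappa,1,2)$ with $\K=\Delta_1$ makes at least $\frac12\big(\frac n{2^{12}k}\big)^{k/8}-1$ objective queries in the worst case.
\end{theorem}

\section{Conclusion and future work}
For the $\ell_1$ class proposed by \citet{sf}, the ratio $1-\frac ce$ can be improved by $\Theta(c/\sqrt\kappa)$ at dimension-free cost when $\rho\geq2$ is fixed. Every fixed ratio between $\beta(\kappa,c,\rho)$ and $1$ costs $n^{\Theta(\log n)}$ set queries. For $\rho=1$ the transition occurs exactly at $\frac{2-c}{2-c/\kappa}$.

We have not found the exact threshold for $\rho>1$. For $\rho\geq2$ our constants in front of $c/\sqrt\kappa$ are far apart, and for $1<\rho<2$ even the limit as $\kappa\to\infty$ is open. We also do not know the optimal dependence on $\kappa$ and $\epsilon$ of the exponent in the number of set queries. Finally, our bounds concern assumptions that hold on an $\ell_1$ ball, and we make no claim about objectives that are defined only on a box.

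\newpage
\section*{Appendix}
\section*{Missing proofs}

\subsection*{Proof of Lemma~\ref{lem:taylor}}
Inequalities \eqref{eq:grad} and \eqref{eq:val} follow by bounding the Hessian entries in
\begin{align*}
\nabla h(x+v)-\nabla h(x)&=\int_0^1\nabla^2h(x+tv)v\,dt,\\
h(x+v)-h(x)-\langle\nabla h(x),v\rangle&=\int_0^1(1-t)\,v^T\nabla^2h(x+tv)v\,dt,
\end{align*}
where all products $v_iv_j$ are non-negative. For the last claim, take $x\in\K$ with $\|x\|_1=1$ and apply \eqref{eq:val} with $v=-x$. This gives $\OPT\geq f(x)\geq\langle\nabla f(x),x\rangle+\frac\mu2\geq\frac\mu2$. \qed

\subsection*{Proof of Lemma~\ref{lem:bern}}
Put $e_0=0$, $\pi_i=x_i/\rho$ for $i\in[n]$, and $\pi_0=1-\one^Tx/\rho$. Then
\[
B_kh(x)=\sum_{i_1,\dots,i_k=0}^n\pi_{i_1}\cdots\pi_{i_k}\,h\Big(\frac\rho k(e_{i_1}+\dots+e_{i_k})\Big).
\]
Differentiating gives $\nabla_iB_kh=\E\,D_ih(Y_{k-1})$ and $\nabla^2_{ij}B_kh=\frac{k-1}k\,\E\,D_iD_jh(Y_{k-2})$. Each $D_iD_jh(Y_{k-2})$ is an average of values of $\nabla^2_{ij}h$ on $\Delta_\rho$, so it lies in $[-M,0]$.

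For the error bound, let $U_j=Y_{j-1}+\frac{k-j}kx$ for $j\in[k]$. Both $U_j+X_j$ and $U_j+\frac xk$ lie in $\Delta_\rho$, and the following sum telescopes:
\[
B_kh(x)-h(x)=\sum_{j=1}^k\E\Big[h(U_j+X_j)-h\big(U_j+\frac xk\big)\Big].
\]
Expand both terms around $U_j$. The linear terms cancel in expectation, because $X_j$ is independent of $U_j$ and has mean $\frac xk$. By \eqref{eq:val}, both remainders lie in $[-\frac{M\rho^2}{2k^2},0]$. Each summand therefore has absolute value at most $\frac{M\rho^2}{2k^2}$. \qed

\subsection*{Proof of Lemma~\ref{lem:gap}}
Write $s=\one^Tx$. At least one of the following two cases applies.

\noindent\textbf{Case 1: $\alpha>\frac{2\rho-c}{2\rho-c/\kappa}$.} Define
\[
f_G(x)=\frac{\rho\kappa}cs-\frac\kappa2s^2+\frac{\kappa-1}2q_G(x).
\]
Each Hessian entry is $-1$ or $-\kappa$. On $\Delta_\rho$, each partial derivative therefore lies between $\frac{\rho\kappa}c-\rho\kappa=(1-c)\frac{\rho\kappa}c$ and $\frac{\rho\kappa}c$. Hence $f_G\in\F(\kappa,c,\rho)$. A clique vector has value $V_1=\frac{\rho\kappa}c-\frac12$. The function $\frac{\rho\kappa}cs-\frac\kappa2s^2$ is non-decreasing on $[0,1]$, so we may take $V_0=\frac{\rho\kappa}c-\frac\kappa2+\frac{\kappa\xi}2$. As $\xi\to0$, the ratio $V_0/V_1$ tends to $\frac{2\rho-c}{2\rho-c/\kappa}<\alpha$, so any sufficiently small $\xi$ works.

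\noindent\textbf{Case 2: $\alpha>1-\frac ce+3c\gamma$, where $\gamma=\sqrt{\rho/\kappa}$.} Since $\alpha<1$, we have $\gamma<\frac1{3e}<\frac18$ and $\kappa>64$. Choose a rational $\delta\in[\frac\gamma2,\gamma]$ and put
\[
M=1+\frac1\delta,\qquad\nu=\frac M{\kappa-1},\qquad\xi=\frac\gamma{40},\qquad k=\Big\lceil\frac{M\rho^2}{2\xi}\Big\rceil.
\]
These choices give
\begin{equation}\label{eq:nu}
\rho\nu=(1+\delta)\cdot\frac\kappa{\kappa-1}\cdot\frac{\gamma^2}\delta\leq\frac98\cdot\frac{64}{63}\cdot2\gamma=\frac{16}7\gamma.
\end{equation}
With $h$ from Lemma~\ref{lem:shearer}, define
\[
f_G(x)=(1-c)(1+\rho\nu)s+c\Big(B_kh(x)+\nu\big(\rho s-\tfrac12s^2\big)\Big).
\]
By Lemma~\ref{lem:bern}, on $\Delta_\rho$ the polynomial $B_kh$ is within $\xi$ of $h$, has partial derivatives in $[0,1]$, and has Hessian entries in $[-M,0]$. Thus the partial derivatives of $f_G$ lie in $[(1-c)(1+\rho\nu),1+\rho\nu]$. Its Hessian entries lie in $[-c(M+\nu),-c\nu]=[-\kappa c\nu,-c\nu]$. Since $f_G(0)=0$, we get $f_G\in\F(\kappa,c,\rho)$.

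The function $f_G-cB_kh$ depends only on $s$, is non-decreasing on $[0,1]$, and equals $C=1-c+\rho\nu-\frac{c\nu}2$ at $s=1$. By parts (ii) and (iii) of Lemma~\ref{lem:shearer}, we may take
\[
V_1=C+c(1-2\delta-\xi),\qquad V_0=C+c\big(1-\tfrac1e+3\xi\big).
\]
We have $0<V_1\leq1+\rho\nu$ and $V_1-V_0=c(\frac1e-2\delta-4\xi)>0$. Using \eqref{eq:nu},
\[
\frac{V_0}{V_1}\leq1-\frac{c(\frac1e-2\delta-4\xi)}{1+\rho\nu}\leq1-\frac ce+c\Big(2\delta+4\xi+\frac{\rho\nu}e\Big)\leq1-\frac ce+c\gamma\Big(2+\frac1{10}+\frac{16}{7e}\Big)<\alpha.
\]
Finally, suppose that the parameters are rational. The coefficients of $B_kh$ are computed from the values of $h$ at $\O(n^k)$ rational points, each with at most $k$ non-zero coordinates. At such a point, $p$ is a minimum of at most $2^k$ sums of at most $2^k$ terms, and $\psi$ is piecewise polynomial with rational data. As $k$ is a constant, the computation takes polynomial time. \qed

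\subsection*{Proof of Theorem~\ref{thm:lower}}
Take $\xi,V_0,V_1$ from Lemma~\ref{lem:gap}, and put $t=\lceil2/\xi\rceil$ and $b=4^t$. For large $n$, let $r$ be the largest integer with $r^2b^{2r}\leq n$. Then $r=\Theta(\log n)$ and $2^{r^2}\geq t$.

\noindent\textbf{The graph.} A fixed matrix in $[b]^{r\times r}$ agrees in at least $r^2/t$ entries with at most $2^{r^2}b^{r^2-r^2/t}=2^{-r^2}b^{r^2}$ matrices. Greedy selection therefore gives a family $\C\subseteq[b]^{r\times r}$ with $|\C|\geq2^{r^2}$ in which any two distinct matrices agree in fewer than $r^2/t$ entries.

The vertices of $G$ are the tuples $(i,j,u,v)\in[r]\times[r]\times[b]^r\times[b]^r$, together with enough isolated vertices to make $n$ in total. Distinct tuples $(i,j,u,v)$ and $(i',j',u',v')$ are adjacent when $u_{j'}=v'_i$ and $u'_j=v_{i'}$. For $W\in\C$, let $x^W$ be the uniform distribution on the $r^2$ vertices
\[
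W[i,j]=(i,\,j,\,\text{row $i$ of }W,\,\text{column $j$ of }W).
\]
These vertices form a clique, so $x^W$ is a clique vector. If $W[i,j]$ and $W'[i',j']$ are equal or adjacent, then $W_{ij'}=W'_{ij'}$. For independent samples from $x^W$ and $x^{W'}$, the position $(i,j')$ is uniform in $[r]^2$. Therefore
\begin{equation}\label{eq:cross}
(x^W)^T(A+I)x^{W'}\leq\frac1t\qquad\text{for }W\neq W'.
\end{equation}
The objective is $f_G$, and it is revealed to the algorithm.

\noindent\textbf{The feasible sets.} Let $\Lambda_0$ be the set of probability vectors $\lambda$ on $\C$ with $\lambda_U\leq\frac1t$ for all $U\in\C$. For $W\in\C$, let $\Lambda_W$ be defined in the same way, but without the upper bound on $\lambda_W$. Put
\[
\K_0=\Big\{x:0\preceq x\preceq\sum_{U\in\C}\lambda_Ux^U\text{ for some }\lambda\in\Lambda_0\Big\},
\]
and define $\K_W\supseteq\K_0$ likewise from $\Lambda_W$. All these sets are down-closed polytopes of $\ell_1$ radius $1$. Since $x^W\in\K_W$, the optimum over $\K_W$ is at least $V_1$. By \eqref{eq:cross}, every $x\in\K_0$ satisfies $q_G(x)\leq\sum_U\lambda_U^2+\frac1t\leq\frac2t\leq\xi$. Hence $f_G\leq V_0<\alpha V_1$ on $\K_0$.

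\noindent\textbf{A linear function tests at most $t$ candidates.} Given $a\in\R^n$, let $\sigma_U=\langle a\vee0,x^U\rangle$. Let $T(a)\subseteq\C$ consist of $t$ matrices with the largest values $\sigma_U$, with ties broken arbitrarily, and let $\sigma$ be the smallest of these $t$ values. If $W\notin T(a)$ and $x\in\K_W$ is witnessed by $\lambda\in\Lambda_W$, then
\[
\langle a,x\rangle\leq\sum_{U\in\C}\lambda_U\sigma_U\leq\sigma+\sum_{U\in T(a)}\lambda_U(\sigma_U-\sigma)\leq\frac1t\sum_{U\in T(a)}\sigma_U.
\]
The right-hand side is attained in $\K_0$: take $\frac1t\sum_{U\in T(a)}x^U$ and set to zero the coordinates where $a$ is negative. Thus
\begin{equation}\label{eq:support}
\max_{x\in\K_W}\langle a,x\rangle=\max_{x\in\K_0}\langle a,x\rangle\qquad\forall W\notin T(a).
\end{equation}

\noindent\textbf{A set query tests at most $t$ candidates.} For each concave $\varphi:\R^n\to\R$, fix a maximizer $x_\varphi$ over $\K_0$. The optimality condition for a finite concave function \citep[Theorem 27.4]{rock} provides a supergradient $a$ of $\varphi$ at $x_\varphi$ such that $x_\varphi$ maximizes $\langle a,\cdot\rangle$ over $\K_0$. For $W\notin T(a)$ and $x\in\K_W$, equation \eqref{eq:support} gives
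\[
\varphi(x)\leq\varphi(x_\varphi)+\langle a,x-x_\varphi\rangle\leq\varphi(x_\varphi).
\]
So $x_\varphi$ is a valid answer for all but at most $t$ of the sets $\K_W$. Let the oracle for $\K_W$ return $x_\varphi$ whenever this is valid, and any maximizer otherwise.

\noindent\textbf{Counting.} Consider an algorithm that makes at most $Q$ set queries, and fix its random bits. Run it on $\K_0$ with the answers $x_\varphi$, and call the output $\hat x$. For all but at most $tQ$ matrices $W$, the run on $\K_W$ is identical. If $\hat x\in\K_0$, this output has value less than $\alpha V_1$ and fails on every $\K_W$. If $\hat x\notin\K_0$, some $a$ satisfies $\langle a,\hat x\rangle>\max_{x\in\K_0}\langle a,x\rangle$, and by \eqref{eq:support} the point $\hat x$ is feasible for at most $t$ of the sets $\K_W$. In both cases the algorithm succeeds for at most $t(Q+1)$ matrices $W$.

Averaging over the random bits, some $W$ has success probability at most $t(Q+1)2^{-r^2}$. Consequently $Q+1\geq2^{r^2}/(2t)=n^{\Omega(\log n)}$. \qed

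\subsection*{Proof of Theorem~\ref{thm:eth}}
A \emph{free game} consists of finite question sets $\mathcal X,\mathcal Y$, finite answer sets $\mathcal A,\mathcal B$, and a predicate $\Pi:\mathcal X\times\mathcal Y\times\mathcal A\times\mathcal B\to\{0,1\}$. Its value is the maximum of $\E\,\Pi(u,v,a(u),b(v))$ over all maps $a:\mathcal X\to\mathcal A$ and $b:\mathcal Y\to\mathcal B$, where $u$ and $v$ are independent and uniform. Randomized answers do not increase the value. We use the following result of \citet[Section 6.3]{aim}.
\begin{quote}
For every fixed $\xi>0$, a 3SAT formula of size $m$ can be transformed in deterministic time $2^{m^{1/2+o(1)}}$ into an explicit free game whose value is $1$ if the formula is satisfiable and at most $\xi$ otherwise.
\end{quote}
Apply it with $\xi$ from Lemma~\ref{lem:gap}. The vertices of $G$ are the tuples $(u,v,a,b)$ accepted by $\Pi$. Distinct vertices $(u,v,a,b)$ and $(u',v',a',b')$ are adjacent when $\Pi(u,v',a,b')=\Pi(u',v,a',b)=1$. Partition the vertices according to $(u,v)$. If some question pair has no vertex, the formula is unsatisfiable and we are done. Otherwise, let $\K$ be the scaled partition matroid polytope of this partition.

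If the formula is satisfiable, a perfect strategy selects one vertex from each part, and these vertices form a clique. So $\K$ contains a clique vector and $\max_\K f_G\geq V_1$.

Suppose that the formula is unsatisfiable, and let $x\in\K$. To bound $q_G(x)$, we may increase $x$ until every part has mass $1/(|\mathcal X||\mathcal Y|)$. Draw $(u,v,a,b)$ and $(u',v',a',b')$ independently from $x$. If these vertices are equal or adjacent, then $\Pi(u,v',a,b')=1$. The pairs $(u,a)$ and $(v',b')$ are independent, and $u$ and $v'$ are uniform, so they describe a randomized strategy. Hence $q_G(x)\leq\xi$ and $\max_\K f_G\leq V_0$.

Evaluating $f_G$ at an $\alpha$-approximate solution thus decides satisfiability. Since $\log n\leq m^{1/2+o(1)}$, the assumed algorithm would solve 3SAT in time $2^{m^{1-\zeta/2+o(1)}}=2^{o(m)}$, contrary to ETH. \qed

\subsection*{Proof of Theorem~\ref{thm:one}}
Let $a=\nabla f(0)$. We have
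\[
\nabla P(x)=\frac\theta N\sum_{j=1}^N\nabla f\big(\tfrac jNx\big)+(1-\theta)a-\mu\|x\|_1\one.
\]
Thus $P(0)=0$, $\nabla P(0)=a$, and the Hessian entries of $P$ lie in $[-2L,0]$. By \eqref{eq:val}, $\langle a,x\rangle-L\leq P(x)\leq\langle a,x\rangle$ on $\Delta_1$. The choice of $x_0$ then gives $P(x)\leq P(x_0)+L$ for all $x\in\K$.

If $H$ has entries in $[-2L,0]$ and $v,x\in\Delta_1$, then $(v-x)^TH(v-x)\geq v^THv+x^THx\geq-4L$. Taylor's formula gives
\[
P(x_{k+1})\geq P(x_k)+\frac1N\langle\nabla P(x_k),v_k-x_k\rangle-\frac{2L}{N^2}.
\]
Summing over the $N^2$ iterations shows that the gaps add up to at most $3LN$. The output $x$ therefore satisfies $\langle\nabla P(x),x^*-x\rangle\leq\frac{3L}N$.

By \eqref{eq:grad}, all entries of
\[
\Gamma(x)-\nabla P(x)=\theta\sum_{j=1}^N\int_{(j-1)/N}^{j/N}\Big(\nabla f(tx)-\nabla f\big(\tfrac jNx\big)\Big)dt
\]
lie in $[0,\frac L{2N}]$. Its inner product with $x^*-x$ is thus at most $\frac L{2N}$. Lemmas~\ref{lem:lin} and~\ref{lem:taylor} now give
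\[
\OPT-\frac1{\alpha_1}f(x)\leq\frac{7L}{2N}\leq\frac{7\kappa}N\OPT\leq\epsilon\,\OPT.
\]
The algorithm uses $N^2+1$ linear maximizations and $N^3+1$ gradients. \qed

\subsection*{Proof of Theorem~\ref{thm:two}}
The output is feasible because $\sum_k\tau u_k=1$. The function $g$ is monotone on $\Delta_2$, vanishes at $0$ and satisfies \eqref{eq:hess}. From $\eta\leq\frac13$ and $\tau=\frac1{N(3-\eta/4)}$ we get
\begin{equation}\label{eq:params}
\frac23\leq u_k\leq\frac54,\qquad\kappa\tau\leq\frac12,\qquad\kappa(u_k-1)^2\leq\frac19\leq\frac{u_k^2}4.
\end{equation}
For $k<2N$ we have $\|x_k\|_1\leq\frac{2-\eta/4}{3-\eta/4}\leq\frac23$. For $k\geq2N$ we have $\|x_k\|_1\leq1$ and $u_k=1$. In both cases $x_k+u_kx^*\in\Delta_2$.

Let $\phi(k)=w_kg(x_k)+\langle\ell,x_k\rangle$ and $d_k=w_{k+1}-w_k=\tau w_{k+1}$. By \eqref{eq:val} and then the choice of $v_k$,
\begin{align*}
\phi(k+1)-\phi(k)&\geq d_kg(x_k)+\tau u_k\Big(\langle w_{k+1}\nabla g(x_k)+\ell,v_k\rangle-\tfrac12L\tau u_kw_{k+1}\|v_k\|_1^2\Big)\\
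&\geq d_k\Big(g(x_k)+u_k\langle\nabla g(x_k),x^*\rangle-\tfrac12L\tau u_k^2\|x^*\|_1^2\Big)+\tau u_k\langle\ell,x^*\rangle.
\end{align*}
Put $\sigma=\langle\nabla g(x^*),x^*\rangle\geq0$. Using \eqref{eq:val} at $x_k$, monotonicity, and \eqref{eq:val} at $x^*$, in this order,
\begin{align*}
g(x_k)+u_k\langle\nabla g(x_k),x^*\rangle&\geq g(x_k+u_kx^*)+\tfrac\mu2u_k^2\|x^*\|_1^2\\
&\geq g(u_kx^*)+\tfrac\mu2u_k^2\|x^*\|_1^2\\
&\geq g(x^*)+(u_k-1)\sigma+\tfrac\mu2\big(u_k^2-\kappa(u_k-1)^2\big)\|x^*\|_1^2.
\end{align*}
By \eqref{eq:params}, $u_k^2-\kappa(u_k-1)^2-\kappa\tau u_k^2\geq0$. The quadratic terms can therefore be dropped, leaving
\[
\phi(k+1)-\phi(k)\geq d_kg(x^*)+d_k(u_k-1)\sigma+\tau u_k\langle\ell,x^*\rangle.
\]
Since $d_{k+N}/d_k=(1-\tau)^{-N}\geq e^{\tau N}\geq e^{1/3}\geq\frac43$, we have
\[
\sum_{k<K}d_k(u_k-1)=\eta\sum_{k<N}\big(\tfrac34d_{k+N}-d_k\big)\geq0.
\]
Summing over $k$, with $\phi(0)=0$ and $\phi(K)=f(x_K)$, gives
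\[
f(x_K)\geq(1-w_0)g(x^*)+\langle\ell,x^*\rangle=f(x^*)-w_0g(x^*).
\]
By \eqref{eq:val}, $f(x^*)\leq\langle\nabla f(0),x^*\rangle$, so $g(x^*)\leq cf(x^*)$ and $f(x_K)\geq(1-cw_0)\OPT$. Finally, let $z=\frac\eta{12}=\frac1{36\sqrt\kappa}\leq\frac1{36}$. Then $\tau K=\frac1{1-z}\geq1+z$, and
\[
w_0\leq e^{-1-z}\leq\frac1e\Big(1-z+\frac{z^2}2\Big)\leq\frac1e-\frac{71z}{72e}\leq\frac1e-\frac1{100\sqrt\kappa}.
\]
This proves the stated ratio. \qed

\subsection*{Proof of Theorem~\ref{thm:scheme}}
The two grids have at most $(n+1)^k$ and $(n+1)^m$ points, which gives the query counts. The queried values determine $B_kf=\langle a,\cdot\rangle+B_kh$, so choosing the output needs no further query.

Write $d(x,y)=\max_z|\langle r_z,x-y\rangle|$. There are at most $(n+1)^{k-1}$ vectors $r_z$, and by \eqref{eq:grad} each lies in $[-L,0]^n$. By Lemma~\ref{lem:bern}, the gradient of $B_kh$ at any point of $\Delta_1$ is a convex combination of them. Hence
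\begin{equation}\label{eq:lip}
|B_kh(x)-B_kh(y)|\leq d(x,y)\qquad\forall x,y\in\Delta_1.
\end{equation}
Let $y$ be the average of $m$ independent vectors, each equal to $e_i$ with probability $x_i^*$ and to $0$ otherwise. For each $z$, Hoeffding's inequality gives
\[
\Pr\Big(|\langle r_z,y-x^*\rangle|>\frac Lk\Big)\leq2e^{-2m/k^2}\leq2(n+1)^{-2k}.
\]
By the union bound, some $y\in\Delta_1\cap\frac1m\mathbb Z^n$ has $d(x^*,y)\leq\frac Lk$. For this $y$, we use \eqref{eq:lip}, the choice of $x_y$, and \eqref{eq:lip} again:
\begin{align*}
B_kf(x_y)&\geq\langle a,x_y\rangle-d(x_y,y)+B_kh(y)\\
&\geq\langle a,x^*\rangle-d(x^*,y)+B_kh(y)\geq B_kf(x^*)-\frac{2L}k.
\end{align*}
The output $x$ has at least this value of $B_kf$. Since $|B_kf-f|\leq\frac L{2k}$ and $L\leq2\kappa\,\OPT$, we conclude that $f(x)\geq\OPT-\frac{3L}k\geq(1-\epsilon)\OPT$. \qed

\subsection*{Proof of Theorem~\ref{thm:value}}
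Let $s=\one^Tx$, $f_0(x)=4s-s^2$ and $\chi(w)=\max\{w-\frac14,0\}^3$. For $S\subseteq[n]$ with $|S|=k$, define
\[
w_S(x)=\frac1k\sum_{i\in S}\big(1-e^{-kx_i}\big),\qquad f_S(x)=f_0(x)+60\epsilon\,\chi(w_S(x)).
\]
The function $f_S$ is $C^2$, vanishes at $0$, and is monotone on $\Delta_2$. We have $w_S\in[0,1]$, $\nabla_iw_S\in[0,1]$ and $\nabla^2_{ij}w_S\in[-k,0]$. On $[0,1]$ we have $0\leq\chi'\leq2$ and $0\leq\chi''\leq5$. The Hessian entries of $f_S$ therefore lie in $[-2-120\epsilon k,\,-2+300\epsilon]\subseteq[-\kappa,-1]$, so $f_S\in\F(\kappa,1,2)$ with $\mu=1$.

The uniform distribution on $S$ has value $3+60\epsilon(\frac34-\frac1e)^3\geq3+3.3\epsilon$, and $(1-\epsilon)(3+3.3\epsilon)>3$. Since $f_0\leq3$ on $\Delta_1$, a successful output must satisfy $w_S(x)>\frac14$. At points with $w_S(x)\leq\frac14$, the functions $f_S$ and $f_0$ have the same value and gradient.

Fix $x\in\Delta_2$ and let $T=\{i:x_i>\frac1{8k}\}$. Then $|T|\leq16k$ and $w_S(x)\leq\frac18+\frac{|S\cap T|}k$. For a uniformly random $S$ and $j=\lceil k/8\rceil$,
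\[
\Pr\Big(w_S(x)>\frac14\Big)\leq\Pr\big(|S\cap T|\geq j\big)\leq\binom kj\Big(\frac{16k}n\Big)^j\leq\Big(\frac{2^{12}k}n\Big)^{k/8}.
\]
Fix the random bits of an algorithm that makes at most $Q$ objective queries, and run it on $f_0$. It can succeed on $f_S$ only if $w_S>\frac14$ at one of the queries of this run or at its output, which must then be feasible. Averaging over $S$ and the random bits, its success probability is at most $(Q+1)(2^{12}k/n)^{k/8}$. Requiring this to be at least $\frac12$ proves the theorem. \qed

\end{document}
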